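# Convergence of the GSK, MDM and SMO Algorithms by Merging Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** López and Dorronsoro proved that the GSK, MDM and SMO algorithms converge to the optimal weight vector on linearly separable samples. We give a shorter, self-contained proof that treats the three algorithms at once. In signed coefficients, a clipped step merely adds some coefficients together, so consecutive clipped steps can reach only finitely many points. Clipped steps then need to be neither estimated nor classified, and no duality is used. Read modulo the penalty parameter, the same argument covers soft-margin SMO.

## 1 Introduction

Let $X_1,\dots,X_N$ be patterns in a real inner product space, with labels $y_i=\pm1$ that split the indices into nonempty classes $\mathcal I_\pm$. To coefficients $\alpha_i\ge0$ we attach the vector $W=\sum_i\alpha_iy_iX_i$. The Nearest Point Problem (NPP) for the convex hulls of the classes is

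$$\min\ \tfrac12\|W\|^2\quad\text{s.t.}\quad \alpha_i\ge0,\quad \textstyle\sum_{\mathcal I_+}\alpha_i=\sum_{\mathcal I_-}\alpha_i=1,$$

and the dual problem of the hard-margin SVM is

$$\min\ \tfrac12\|W\|^2-\textstyle\sum_i\alpha_i\quad\text{s.t.}\quad \alpha_i\ge0,\quad \sum_iy_i\alpha_i=0.$$

The GSK and MDM algorithms for NPP [3, 4] descend from the minimum norm methods of Gilbert [1] and of Mitchell, Dem'yanov and Malozemov [2]. SMO [5] solves the SVM problem. Its convergence was studied by Keerthi and Gilbert [6] and Lin [7], and López and Dorronsoro gave simpler proofs in [8, 10]. In [9, Theorems 1 and 2] they showed that all three algorithms converge to the optimal $W^*$ on linearly separable samples. This is the result we reprove.

The difficulty lies in the steps that are clipped at the boundary, since these may make arbitrarily little progress. The proof in [9] uses six descent estimates and four distance bounds, and it refers to [8] for two further facts: clipping cannot go on forever, and the SMO coefficients stay bounded. For the pairwise Frank–Wolfe method, a relative of MDM, Lacoste-Julien and Jaggi [11] divide the clipped steps into drops and swaps, track the size of the support, and bound the swaps by a factorial. Recent work still argues in this way [12].

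Our proof has three steps, each shared by the three algorithms:

1. The objective error controls $\|W^t-W^*\|$ and is controlled by the slope $\Delta^t$ of the chosen direction.
2. Every clipped step merges coefficients, so every run of clipped steps is finite.
3. The unclipped steps drive the error to zero.

This outline is standard [9, 11, 12], as is the splitting of a vector into two-coordinate directions in the first step (see [13]). That MDM is SMO restricted to pairs from one class was shown in [14]. The idea that clipping ends for lack of new states underlies the swap count of [11] and, as we recall them, the arguments of [8, 10], whose texts we could not consult. What we have not seen elsewhere is the description of all clipped steps as merges. It replaces the estimates for clipped steps, the support count and the permutation count by a single observation.

Section 2 puts the algorithms in a common form, Section 3 contains the proof, and Section 4 discusses its scope.

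## 2 The Algorithms for NPP and SVM

We use the signed coefficients $\beta_i=y_i\alpha_i$ and write

$$W(\beta)=\sum_i\beta_iX_i,\qquad F(\beta)=\tfrac12\|W(\beta)\|^2-\sum_iy_i\beta_i.$$

Both problems minimize $F$, because in NPP the linear term is constant. Expanding the square gives

$$F(\beta+d)=F(\beta)-s_\beta(d)+\tfrac12\|W(d)\|^2,\qquad s_\beta(d)=\sum_i d_i\,\bigl(y_i-W(\beta)\cdot X_i\bigr).\tag{1}$$

We call the linear function $s_\beta(d)$ the *slope* of $d$.

At a feasible $\beta$, each algorithm has a finite list of *candidate* directions. Let $e_i$ be the unit vectors of $\mathbb R^N$.

- For GSK the candidates are $u_i=y_ie_i-\sum_{j:\,y_j=y_i}\beta_je_j$, for $i=1,\dots,N$.
- For MDM (on NPP) and SMO (on SVM) they are the vectors $d=e_i-e_j$ such that $\beta+\lambda d$ is feasible for small $\lambda>0$. In NPP this forces $y_i=y_j$.

Let $\Delta$ be the largest slope of a candidate, or $0$ if no slope is positive. If $\Delta=0$ the algorithm stops. Otherwise it takes any candidate $d$ of slope $\Delta$ and moves to the feasible point $\beta+\lambda d$, $\lambda\ge0$, at which $F$ is least.

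These are exactly the algorithms of [9], as the following table shows. In it, $W_\pm=\sum_{\mathcal I_\pm}\alpha_jX_j$ is taken in the class of $L$.

| | Direction $d$ | $W(d)$ | Slope | Bound on $\lambda$ |
|---|---|---|---|---|
| GSK | $u_L$ | $y_L(X_L-W_\pm)$ | $y_LW\cdot(W_\pm-X_L)$ | $1$ |
| MDM | $y_L(e_L-e_U)$ | $y_L(X_L-X_U)$ | $y_LW\cdot(X_U-X_L)$ | $\alpha_U$ |
| SMO | $e_L-e_U$ | $X_L-X_U$ | $W\cdot(X_U-X_L)-(y_U-y_L)$ | $\alpha_L$ if $y_L=-1$, and $\alpha_U$ if $y_U=1$ |

In each case $\|W(d)\|\le D=\max_{i,j}\|X_i-X_j\|$, and (1) becomes

$$F(\beta+\lambda d)=F(\beta)-\lambda\Delta+\tfrac12\lambda^2\|W(d)\|^2.$$

Hence every step strictly decreases $F$. The step is *unclipped* if this expression has an unconstrained minimizer, $\lambda=\Delta/\|W(d)\|^2$, that is feasible. Indexing the iterations by $t$, an unclipped step satisfies

$$F(\beta^t)-F(\beta^{t+1})\ \ge\ (\Delta^t)^2/(2D^2).\tag{2}$$

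Any other step is *clipped*: it takes the largest feasible $\lambda$.

## 3 Convergence

Fix any feasible starting point $\beta^0$. We first check that there is a constant $R$ with

$$\|\beta\|_1\le R\quad\text{for every feasible }\beta\text{ with }F(\beta)\le F(\beta^0).\tag{3}$$

For NPP take $R=2$. For SVM, linear separability provides $V$ and $b$ with $y_i(V\cdot X_i+b)\ge1$ for all $i$. Multiplying by $\alpha_i$ and summing gives $\|\beta\|_1\le V\cdot W$. Since $\|W-2V\|^2\ge0$,

$$F(\beta)\ \ge\ 2V\cdot W-2\|V\|^2-\|\beta\|_1\ \ge\ \|\beta\|_1-2\|V\|^2,$$

so $R=F(\beta^0)+2\|V\|^2$ will do.

By (3) and compactness, $F$ has a feasible minimizer $\beta^*$. We write $W^*=W(\beta^*)$, $W^t=W(\beta^t)$ and $h_t=F(\beta^t)-F(\beta^*)$.

### 3.1 Convergence of GSK, MDM and SMO

We begin by placing the error $h_t$ between the distance and the slope.

**Proposition 1.** *For each of the three algorithms and every $t$,*

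$$\tfrac12\|W^t-W^*\|^2\ \le\ h_t\ \le\ R\,\Delta^t.\tag{4}$$

*Proof.* Put $v=\beta^*-\beta^t$. The segment from $\beta^*$ to $\beta^t$ is feasible and $\beta^*$ is a minimizer, so $s_{\beta^*}(-v)\le0$. Now (1) at $\beta^*$ gives the left inequality.

At $\beta^t$, (1) gives $h_t\le s_{\beta^t}(v)$. It therefore suffices to write $v$ as a nonnegative combination of candidates with total weight at most $R$.

For GSK, $v=\sum_i\alpha_i^*u_i$, with total weight $2$.

For SMO the entries of $v$ sum to zero. If $m$ is the sum of the positive ones, then

$$v=\sum_{i,j:\ v_i>0>v_j}\frac{v_i\,|v_j|}{m}\,(e_i-e_j).$$

For MDM the same formula applies within each class. Every $e_i-e_j$ that occurs is a candidate, because it moves both coordinates towards their values in $\beta^*$. The total weight is $\frac12\|v\|_1$, which is at most $R$ by (3). □

The left inequality holds for any feasible point, so $W^*$ does not depend on the choice of minimizer. We turn to the clipped steps.

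**Proposition 2.** *Every run of consecutive clipped steps is finite.*

*Proof.* Given a map $\varphi$ from $\{1,\dots,N\}$ to itself, call $\sum_i\beta_ie_{\varphi(i)}$ a *merge* of $\beta$. A vector has at most $N^N$ merges, and a merge of a merge of $\beta$ is again a merge of $\beta$.

Every clipped step is a merge. In GSK, $\lambda=1$ moves all the coefficients of one class onto the index $L$. In MDM and SMO, the step changes only two coefficients, preserves their sum and ends when one of them is zero, so the other holds the sum.

Thus all the points of a run are merges of its first point. They are distinct, because $F$ strictly decreases, so there are at most $N^N$ of them. □

The main result follows.

**Theorem 1.** *Let the sample be linearly separable. From any feasible starting point, and however ties are broken, each of GSK, MDM and SMO either stops with $W^t=W^*$ or produces an infinite sequence with $W^t\to W^*$.*

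*Proof.* If the algorithm stops, then $\Delta^t=0$ and (4) gives $W^t=W^*$. Otherwise $h_t$ decreases to a limit $h\ge0$. By Proposition 2 infinitely many steps are unclipped, and at each of them (4) and (2) give

$$h^2\ \le\ R^2(\Delta^t)^2\ \le\ 2R^2D^2\,(h_t-h_{t+1}).$$

The right side tends to $0$. Hence $h=0$, and $W^t\to W^*$ by (4). □

### 3.2 Convergence of Soft-Margin SMO

The non-separable case was left for later work in [9]. Convergence is known there too [7, 10], and merging yields it with one change. Add the constraints $\alpha_i\le C$ to the SVM problem, where $C>0$, and define SMO on the new feasible set as in Section 2.

**Theorem 2.** *For any sample, soft-margin SMO either stops with $W^t=W^*$ or satisfies $W^t\to W^*$, where $W^*$ is now the optimal soft-margin weight vector.*

*Proof.* The bound (3) holds with $R=NC$, and the proofs of (2) and Proposition 1 are unchanged. A clipped step preserves the sum of the two coefficients it changes and ends when one of them is $0$ or $\pm C$. It is therefore a merge modulo $C$, so along a run of clipped steps $\beta^t$ takes at most $N^N$ values modulo $C$.

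Each $\beta_i$ lies in a fixed interval of length $C$, where a residue has at most two representatives. The run thus contains at most $(2N)^N$ points. This proves Proposition 2 in the present setting, and the proof of Theorem 1 applies. □

## 4 Conclusions and Further Work

The convergence of GSK, MDM and SMO follows from the expansion (1) and the fact that clipped steps merge coefficients. Separability serves only to establish (3) for the hard-margin SVM, so the result for GSK and MDM also holds when the hulls intersect. The selection rule enters only through (2). The proof therefore covers any rule that picks a candidate of slope at least $\theta\Delta^t$, for a fixed $\theta>0$.

The count $N^N$ is crude and gives no useful rate. Rates for SMO are obtained by finer arguments in [15]. It would be interesting to find an equally short proof for decomposition methods with larger working sets, whose steps to the boundary need not be merges.
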